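\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{Why Does Gradient Descent with Logistic Loss\\
Interpolate Using Deep Networks?\\
A Short Proof via the Output Layer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Long and Bartlett proved that if a deep network with smoothed ReLU
activations starts with small logistic loss, then gradient descent sends the
loss to zero at an explicit $1/t$ rate, whatever the width. We give a short,
self-contained proof of this theorem with its original constants. The proof
uses the linearity of the output layer in place of the approximate homogeneity
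of the whole network, and consists of two lemmas and an induction on one
inequality. It also gives a $1/t$ rate for activations such as $\tanh$, under
weaker conditions on the initial loss and the step-size.
\end{abstract}

\section{Introduction}

Deep classifiers are often trained until their logistic loss is nearly zero.
At a fixed width this is delicate to analyze, because the loss vanishes only as
the weights diverge, and the derivatives of the network grow with the weights.
The main theorem of Chatterji, Long and Bartlett~\cite[Theorem~3.1]{CLB21}
handles this regime for smoothed ReLU activations. It says that once the loss is
small, gradient descent with a suitable constant step-size reduces it at the
rate $1/t$.

Our aim is to give a simple proof of that theorem. The original proof shows
that the negative gradient is aligned with the weights in every layer, which
requires following the homogeneity error of the activation through the network.
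It then runs a three-part induction over the steps, with a second induction
inside each step to control the smoothness of the loss. In all it takes two
dozen lemmas.

Three choices remove most of this work. First, we bound the gradient from below
using the output layer, in which the network is exactly linear, so that there is
no homogeneity error to follow. With two or more hidden layers this already
gives the stated rate. With one hidden layer it falls short by a constant
factor, which one more inequality recovers. Second, we analyze the logarithm of
the loss. Its curvature is bounded in terms of the norm of the weights alone, so
Taylor's theorem replaces the inner induction. Third, we compare the loss with
the length of the path traveled by the iterates. Our only inductive hypothesis
is that the loss decays exponentially in this length. The derivatives of the
network grow only polynomially in it, so a step-size that is small enough at the
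start remains small enough.

The argument builds on earlier ideas. Lyu and Li~\cite{LL20} used Euler's
identity to bound the gradient of a homogeneous network from below, and compared
the logarithm of the loss with the norm of the weights; \cite{CLB21} and its
two-layer precursor~\cite{CLB20} follow this plan. Kunin, Yamamura, Ma and
Ganguli~\cite{KYMG23} extended it to quasi-homogeneous models, which include
models that are homogeneous in the last layer only. Their analysis is for
gradient flow, where no step-size has to be controlled. Cai et
al.~\cite{CWMLB24} proved a $1/t$ rate for gradient descent on nearly
$1$-homogeneous predictors that are globally Lipschitz and smooth in the weights,
conditions that fail for the networks considered here. Cai et
al.~\cite{CZWMLB25} treated nearly homogeneous deep networks with the exponential
loss. What we add is the observation that the output layer controls the whole
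discrete trajectory, hidden layers included, and does so well enough to give the
theorem of~\cite{CLB21} in full.

Section~\ref{s:prelim} fixes the setting and Section~\ref{s:results} states the
theorems. Section~\ref{s:proof} proves them from two lemmas, and
Section~\ref{s:discussion} compares the two approaches. Further credits are in
Appendix~\ref{a:related}, and the two lemmas are proved in
Appendix~\ref{a:proofs}.

\section{Preliminaries}\label{s:prelim}

We use the model of~\cite{CLB21} and most of its notation.

\subsection{Notation}

For a vector, a matrix or a tuple of matrices, $\norm{\cdot}$ is the Euclidean
norm of the list of its entries, and $A\cdot B$ is the corresponding inner
product. In particular $\norm{Mv}\le\norm{M}\norm{v}$. The entrywise product of
vectors is written $\odot$, and scalar functions act on vectors entrywise.
Logarithms are natural.

\subsection{The Setting}

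\begin{definition}
Let $h>0$. A differentiable function $\phi:\R\to\R$ is \emph{$h$-smooth} if
$\phi(0)=0$, $|\phi'|\le1$, and $\phi'$ is $(1/h)$-Lipschitz. It is
\emph{$h$-smoothly approximately ReLU} if, in addition,
$|\phi'(z)z-\phi(z)|\le h/2$ for every $z\in\R$.
\end{definition}

The network has $L\ge1$ hidden layers of width $p\ge1$. Its weights are
$V=(V_1,\ldots,V_{L+1})$, with $V_1,\ldots,V_L\in\R^{p\times p}$ and
$V_{L+1}\in\R^{1\times p}$, and its output is
\[
f_V(x)=V_{L+1}\phi(V_L\cdots\phi(V_1x)).
\]
The data are unit vectors $x_1,\ldots,x_n\in\R^p$ with labels
$y_1,\ldots,y_n\in\{-1,1\}$. Let $\psi(z)=\log(1+e^{-z})$, and define the
following functions of $V$:
\[
m_s:=y_sf_V(x_s),\qquad \psi_s:=\psi(m_s),\qquad
g_s:=-\psi'(m_s)=\frac{1}{1+e^{m_s}},\qquad J:=\frac1n\sum_{s=1}^n\psi_s .
\]
Direct computation gives
\begin{equation}\label{e:logistic}
\psi_s=\log\frac1{1-g_s}\ge g_s,\qquad m_s=\log\frac1{g_s}-\psi_s,\qquad
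\psi''(m_s)=g_s(1-g_s).
\end{equation}
Gradient descent starts at $V^{(1)}$ and sets
$V^{(t+1)}=V^{(t)}-\alpha\nabla J(V^{(t)})$. Throughout, we write
\[
J_t:=J(V^{(t)})\qquad\text{and}\qquad R:=\norm{V^{(1)}}.
\]

\section{Main Results}\label{s:results}

We first state what the argument naturally proves, and then the theorem
of~\cite{CLB21}, which follows by comparing constants.

\subsection{A General Result}

\begin{theorem}\label{t:general}
Let $\phi$ be $h$-smooth with $h\le1$, and suppose that
\begin{equation}\label{e:hyp}
J_1\le\frac{e^{-3(L+1)}}{n}\qquad\text{and}\qquad
0<\alpha\le\frac{h}{3(L+1)^4J_1R^{3L+1}}.
\end{equation}
Put $\gamma:=\bigl(\log\frac1{nJ_1}-2\bigr)/R$. Then, with $\sigma=\gamma$,
\[
\frac1{J_t}\ge\frac1{J_1}+\alpha\sigma^2(t-1)\qquad\text{for every }t\ge1.
\]
If $L=1$ and $\phi$ is $h$-smoothly approximately ReLU, then the same holds with
$\sigma=\max\{\gamma,\,2\gamma-\sqrt p\,h/2\}$.
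\end{theorem}

The first assertion does not involve the width, and does not ask $\phi$ to
resemble the ReLU. For example, it applies to $\tanh$ with $h=1$.

\subsection{The Theorem of Chatterji, Long and Bartlett}

The constants in~\cite{CLB21} are, with $\lambda:=\log(1/J_1)$,
\begin{align*}
h_{\max}&:=\min\left\{\frac{L^{\frac L2-3}\lambda}{24\sqrt p\,R^L},\,1\right\},\\
\alpha_{\max}(h)&:=\min\left\{\frac{h}{1024(L+1)^2pJ_1R^{3L+5}},\,
\frac{(L+\frac12)R^2}{2L(L+\frac34)^2J_1\lambda^{2/L}}\right\},\\
\widetilde Q(\alpha)&:=\frac{L(L+\frac34)^2\,\alpha J_1\lambda^{2/L}}{(L+\frac12)R^2}.
\end{align*}

\begin{theorem}[{\cite[Theorem~3.1]{CLB21}}]\label{t:clb}
Let $L\ge1$, $p\ge1$ and $n\ge3$, and let $\phi$ be $h$-smoothly approximately
ReLU with $h<h_{\max}$. Suppose that $J_1<1/n^{1+24L}$, that
$0<\alpha\le\alpha_{\max}(h)$, and that $0<Q\le\widetilde Q(\alpha)$. Then
\[
J_t\le\frac{J_1}{Q\cdot(t-1)+1}\qquad\text{for every }t\ge1.
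\]
\end{theorem}

Our proof does not use the second term in $\alpha_{\max}$, and it uses the first
term in $h_{\max}$ only when $L=1$.

\section{Proofs of Theorems~\ref{t:general} and~\ref{t:clb}}\label{s:proof}

\subsection{Technical Tools}\label{ss:tools}

We measure progress by the function
\[
\Phi(V):=\log\frac1{nJ(V)}-2 .
\]
Since $\nabla\Phi=-\nabla J/J$, a descent step on $J$ is an ascent step on $\Phi$
with step-size $\alpha J$. We need two facts about $\Phi$, both proved in
Appendix~\ref{a:proofs}. In both, $\phi$ is $h$-smooth with $h\le1$.

The first comes from the linearity of the output layer. Its spare term $+1$ will
pay for the discretization error, and is the reason for the shift in the
definition of $\Phi$.

\begin{lemma}\label{l:lower}
For all weights $V$,
\[
\norm V\,\norm{\nabla\Phi(V)}\ge\Phi(V)+1 .
\]
If $L=1$ and $\phi$ is $h$-smoothly approximately ReLU, then also
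\[
\norm V\bigl(\norm{\nabla\Phi(V)}+\sqrt p\,h/2\bigr)\ge2(\Phi(V)+1).
\]
\end{lemma}

The second bounds the slope and the curvature of $\Phi$ by powers of the norm of
the weights.

\begin{lemma}\label{l:smooth}
If $\rho\ge1$ and $\norm V,\norm W\le\rho$, then
$\norm{\nabla\Phi(V)}\le(L+1)\rho^L$ and
\[
\Phi(W)\ge\Phi(V)+\nabla\Phi(V)\cdot(W-V)-\frac{(L+1)^3\rho^{2L}}{h}\norm{W-V}^2 .
\]
\end{lemma}

\subsection{The Proof of Theorem~\ref{t:general}}

We first note that
\begin{equation}\label{e:R}
R^2\ge L+1 .
\end{equation}
Otherwise $|\phi(z)|\le|z|$ and the AM--GM inequality would give
$|m_s(V^{(1)})|\le\prod_\ell\norm{V^{(1)}_\ell}\le1$ for every $s$. Then
$J_1\ge\psi(1)>1/4$, contrary to~\eqref{e:hyp}.

Write $\Phi_t:=\Phi(V^{(t)})$ and $\nabla\Phi_t:=\nabla\Phi(V^{(t)})$. The $t$th
step is $\alpha J_t\nabla\Phi_t$. Let
\[
\delta_t:=\alpha J_t\norm{\nabla\Phi_t}\qquad\text{and}\qquad
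r_t:=R+\delta_1+\cdots+\delta_{t-1},
\]
so that $r_t\ge\norm{V^{(t)}}$ and $r_t\ge R\ge1$. We prove by induction that
\begin{equation}\label{e:IH}
\Phi_t\ge\gamma r_t. \tag{I}
\end{equation}
For $t=1$ this is an equality, by the definition of $\gamma$. Assume that it
holds at step $t$.

\paragraph{The step is short.}
By~\eqref{e:hyp} we have $\Phi_1\ge3L+1$. Hence \eqref{e:IH} and the inequality
$z-1\ge\log z$ give
\[
\log\frac{J_1}{J_t}=\Phi_t-\Phi_1\ge\Phi_1\left(\frac{r_t}R-1\right)
\ge(3L+1)\log\frac{r_t}R ,
\]
that is, $J_tr_t^{3L+1}\le J_1R^{3L+1}$. By the gradient bound in
Lemma~\ref{l:smooth} and the assumption on $\alpha$,
\begin{equation}\label{e:short}
\delta_t\le\alpha J_t(L+1)r_t^L\le\frac{h}{3(L+1)^3r_t^{2L+1}} .
\end{equation}
In particular $r_{t+1}\le(1+\frac1{2L})r_t$, and so $r_{t+1}^{2L}\le3r_t^{2L}$.

\paragraph{The step makes progress.}
Lemma~\ref{l:lower} and \eqref{e:IH} give
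$\norm{\nabla\Phi_t}\ge(\Phi_t+1)/r_t\ge\gamma+1/r_t$. When the second part of
the lemma applies, they also give
$\norm{\nabla\Phi_t}\ge2\gamma+2/r_t-\sqrt p\,h/2$. So, for either choice of
$\sigma$,
\begin{equation}\label{e:steep}
\norm{\nabla\Phi_t}\ge\sigma+\frac1{r_t}.
\end{equation}
Apply Lemma~\ref{l:smooth} with $\rho=r_{t+1}$, and then use \eqref{e:short}
and~\eqref{e:steep}:
\begin{equation}\label{e:progress}
\Phi_{t+1}-\Phi_t
\ge\delta_t\norm{\nabla\Phi_t}-\frac{3(L+1)^3r_t^{2L}}h\,\delta_t^2
\ge\delta_t\left(\norm{\nabla\Phi_t}-\frac1{r_t}\right)
\ge\sigma\delta_t .
\end{equation}
As $\sigma\ge\gamma$, we get
$\Phi_{t+1}\ge\gamma r_t+\gamma\delta_t=\gamma r_{t+1}$, which closes the
induction.

\paragraph{The rate.}
Now \eqref{e:steep} and \eqref{e:progress} hold for every $t$. Therefore
\[
\frac1{J_{t+1}}=\frac{e^{\Phi_{t+1}-\Phi_t}}{J_t}
\ge\frac{1+\sigma\delta_t}{J_t}
=\frac1{J_t}+\alpha\sigma\norm{\nabla\Phi_t}
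\ge\frac1{J_t}+\alpha\sigma^2 ,
\]
and summing over the steps proves the theorem. \qed

\subsection{The Proof of Theorem~\ref{t:clb}}

We have $h\le1$, $\log n>1$ and $\lambda>(1+24L)\log n$. Thus
$\log\frac1{nJ_1}>24L$, which gives the first condition in~\eqref{e:hyp}, and
with it~\eqref{e:R}. The second condition follows from
$\alpha\le\alpha_{\max}(h)$, because $R^4\ge(L+1)^2$. So Theorem~\ref{t:general}
applies, and it remains to check that
$\widetilde Q(\alpha)\le\alpha J_1\sigma^2$.

The factor $L(L+\frac34)^2/(L+\frac12)$ in $\widetilde Q(\alpha)$ is at most
$(\frac32L)^2$: it equals $\frac{49}{24}$ when $L=1$, and
$L+\frac34\le\frac32L$ when $L\ge2$. It is therefore enough to show that
\[
\sigma R\ge\tfrac32L\lambda^{1/L}.
\]
Since $\lambda>25\log n$, we have
$\gamma R=\lambda-\log n-2\ge\lambda-3\log n\ge\frac45\lambda$.
\begin{itemize}
\item If $L\ge2$, then $\lambda\ge24L$ and $L^{1/L}\le2$ give
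$\lambda^{1-1/L}\ge\sqrt{24}\cdot L/2\ge2L$. Hence
$\sigma R=\gamma R\ge\frac85L\lambda^{1/L}$.
\item If $L=1$, then $h<h_{\max}$ gives $\sqrt p\,hR\le\lambda/24$. With the
second choice of $\sigma$, we get
$\sigma R\ge\frac85\lambda-\frac1{48}\lambda\ge\frac32\lambda$. \qed
\end{itemize}

\section{Discussion}\label{s:discussion}

The $1/t$ rate of~\cite{CLB21} rests on two properties of the network: it is
linear in its last layer, and its first two derivatives in the weights grow
polynomially. The resemblance of the activation to the ReLU was used only to gain
a constant factor when there is one hidden layer.

Using all of the layers does give information beyond Theorem~\ref{t:clb}. Our
induction shows that $\norm{V^{(t)}}=O(\log(1/J_t))$, whereas arguments based on
homogeneity bound a higher power of the norm by the same quantity. This matters
for margin maximization and for the logarithmic factors in the sharp
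rate~\cite{LL20,CZWMLB25}, and we make no claim about either. We have also not
revisited the application to random initialization in~\cite{CLB21}, which invokes
Theorem~\ref{t:clb} after a separate neural tangent kernel analysis.

Finally, our route avoids a step of the original proof that needs care. The
alignment argument there uses the estimate
$\max_{1\le k\le L}\prod_{j>k}\norm{V_j}\le(\norm V/\sqrt L)^L$, which is stated
for $\norm V^2>L+1$ in Appendix~B.2 of the arXiv version. The estimate holds when
$\norm V^2\ge eL$, but it fails, for instance, when $L=2$, $V_1=V_2=0$ and
$\norm{V_3}=1.8$. The proof above shows that the theorem is correct as stated.

\appendix

\section{Additional Related Work}\label{a:related}

Several smaller ingredients also have precedents. Zhang, Dauphin and
Ma~\cite{ZDM19}, in a study of initialization, bounded the gradient of the
cross-entropy loss from below by rescaling a homogeneous subset of the weights.
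Inequality~\eqref{e:entropy} below is the logarithmic lower bound on the binary
entropy given by Tops{\o}e~\cite{T01}; we include its proof. Subtracting an
offset from the log-loss to absorb error terms is in the spirit of the modified
margins of~\cite{CWMLB24,CZWMLB25}.

Ji and Telgarsky used the inequalities $|\psi'|,\psi''\le\psi$~\cite{JT18} and
the smoothness of a log-sum-exp type transform of the risk~\cite{JT21} to analyze
linear classifiers. Oymak and Soltanolkotabi~\cite{OS19} used a potential
combining the loss with the path length for nonlinear least squares. Polynomial
smoothness bounds for deep networks, of the kind behind Lemma~\ref{l:smooth},
appear in~\cite{CLB21} and in the work of Mu and Klabjan~\cite{MK26}, who use
them to show that gradient descent finds points with small gradient from any
initialization.

\section{Omitted Proofs from Section~\ref{ss:tools}}\label{a:proofs}

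Let $w_s:=g_s/(nJ)>0$. By the chain rule and the inequality $g_s\le\psi_s$,
\begin{equation}\label{e:weights}
\nabla\Phi=\sum_{s=1}^nw_s\nabla m_s\qquad\text{and}\qquad\sum_{s=1}^nw_s\le1 .
\end{equation}

\subsection{Proof of Lemma~\ref{l:lower}}

Fix $s$ and put $a:=\log(1/g_s)>0$. The inequality $z\log(1/z)\le1-z$, at
$z=1-g_s$ and at $z=g_s$, gives $g_s\ge(1-g_s)\psi_s$ and $1-g_s\ge g_sa$. Since
$m_s=a-\psi_s$ by~\eqref{e:logistic},
\begin{equation}\label{e:entropy}
g_sm_s+\psi_s=g_sa+(1-g_s)\psi_s\ge(1-g_s)\psi_sa+g_sa\psi_s=a\psi_s .
\end{equation}
Also $a\ge\Phi+2$, because $g_s\le\psi_s\le nJ$. Hence
$g_sm_s\ge(\Phi+1)\psi_s$. Summing over $s$ and dividing by $nJ$, we obtain
\[
\sum_sw_sm_s\ge\Phi+1 .
\]
Each $m_s$ is linear in $V_{L+1}$, so $V_{L+1}\cdot\nabla_{V_{L+1}}m_s=m_s$. By
the Cauchy--Schwarz inequality and~\eqref{e:weights},
\[
\norm V\,\norm{\nabla\Phi}\ge V_{L+1}\cdot\nabla_{V_{L+1}}\Phi
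=\sum_sw_sm_s\ge\Phi+1 .
\]

For the second part, let $u=V_1x_s$. Every entry of $\phi'(u)\odot u-\phi(u)$ has
absolute value at most $h/2$, so
\[
V_1\cdot\nabla_{V_1}m_s=y_sV_2\bigl(\phi'(u)\odot u\bigr)
\ge m_s-\norm V\sqrt p\,h/2 .
\]
Adding the contributions of the two layers and using~\eqref{e:weights} gives
\[
\norm V\,\norm{\nabla\Phi}\ge V\cdot\nabla\Phi\ge2(\Phi+1)-\norm V\sqrt p\,h/2,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{l:smooth}}

Restrict all functions to a line $U=V+\tau D$ with $\norm D=1$, and let dots
denote derivatives in $\tau$. Fix $s$ and write the forward pass as
\[
u_1=U_1x_s,\qquad z_\ell=\phi(u_\ell),\qquad u_{\ell+1}=U_{\ell+1}z_\ell,\qquad
m_s=y_su_{L+1}.
\]
These functions, as well as $J$ and $\Phi$, have locally Lipschitz first
derivatives. So their second derivatives exist almost everywhere, and Taylor's
formula with integral remainder is valid. Statements about second derivatives
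below are meant for almost every $\tau$.

We have $\dot z_\ell=\phi'(u_\ell)\odot\dot u_\ell$, and the $i$th entry of
$\phi'(u_\ell)$ has derivative at most $|\dot u_{\ell,i}|/h$ in absolute value.
Since $\norm{v\odot v}\le\norm v^2$ for every vector $v$, it follows that
\[
\norm{z_\ell}\le\norm{u_\ell},\qquad
\norm{\dot z_\ell}\le\norm{\dot u_\ell},\qquad
\norm{\ddot z_\ell}\le\norm{\ddot u_\ell}+\norm{\dot u_\ell}^2/h .
\]
We claim that, wherever $\norm U\le\rho$, for $\ell=1,\ldots,L+1$,
\[
\norm{u_\ell}\le\rho^\ell,\qquad
\norm{\dot u_\ell}\le\ell\rho^{\ell-1},\qquad
\norm{\ddot u_\ell}\le\ell^3\rho^{2\ell-2}/h .
\]
This holds for $\ell=1$, because $\norm{x_s}=1$, $\dot u_1=D_1x_s$ and
$\ddot u_1=0$. If it holds for $\ell$, then $\norm{u_{\ell+1}}\le\rho^{\ell+1}$
and, using $h\le1\le\rho$,
\begin{align*}
\norm{\dot u_{\ell+1}}&=\norm{D_{\ell+1}z_\ell+U_{\ell+1}\dot z_\ell}
\le(\ell+1)\rho^\ell,\\
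\norm{\ddot u_{\ell+1}}&=\norm{2D_{\ell+1}\dot z_\ell+U_{\ell+1}\ddot z_\ell}
\le2\ell\rho^{\ell-1}+\frac{(\ell^3+\ell^2)\rho^{2\ell-1}}h
\le\frac{(\ell+1)^3\rho^{2\ell}}h .
\end{align*}
This proves the claim. Its case $\ell=L+1$ gives
\[
|\dot m_s|\le(L+1)\rho^L\qquad\text{and}\qquad
\dot m_s^2,\ |\ddot m_s|\le K:=(L+1)^3\rho^{2L}/h .
\]
By~\eqref{e:weights}, $|\dot\Phi(0)|\le(L+1)\rho^L$ for every direction $D$, which
is the gradient bound. By \eqref{e:logistic} and~\eqref{e:weights},
\[
-\ddot\Phi=\frac{\ddot J}J-\biggl(\frac{\dot J}J\biggr)^2\le\frac{\ddot J}J
=\sum_sw_s\bigl((1-g_s)\dot m_s^2-\ddot m_s\bigr)\le2K
\]
wherever $\norm U\le\rho$. The segment from $V$ to $W$ lies in this ball, so
Taylor's formula along it gives the second assertion. \qed

\end{document}
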